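# Computational Limitations in Robust Classification from Short Nonces and Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degwekar, Nakkiran and Vaikuntanathan proved that one-way functions yield classification tasks over $\{0,1\}^m$ in which (a) a non-robust classifier is easy to learn, (b) some efficient classifier withstands $m/8$ adversarial bit flips, and (c) no efficiently learned classifier withstands even one. Their proof combines a pseudorandom function with the expander-based codes of Guruswami and Indyk.

We prove this theorem, with the same assumption, radius and one-bit attack, without citing anything from coding theory. The key of the pseudorandom function has to be long, but its input needs only $\Theta(\log^2 m)$ bits. So few bits can be protected by the table of a bilinear form, from which each is recovered by a single majority vote. The same construction proves their unconditional theorem that some tasks have robust classifiers but no efficient ones.

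## 1 Introduction

A binary classification task is a pair of distributions $D_0,D_1$. From samples, a learner must produce a classifier $\mathsf R$ that outputs $b$ on most $y\gets D_b$. In the robust version, an adversary may first move $y$ within a ball $B(y,d)$, and the quantity to be made large is
$$\Pr_{y\gets D_b}\big[\mathsf R(\tilde y)=b\text{ for all }\tilde y\in B(y,d)\big].$$

Suppose a task is easy without the adversary. Following [BPR18, BLPR18], Degwekar, Nakkiran and Vaikuntanathan [DNV19], henceforth DNV, distinguish five possibilities for its robust version.

- **World 1.** Robust classification is impossible.
- **World 2.** It is possible, but not in polynomial time.
- **World 3.** It is possible in polynomial time, but learning needs too many samples.
- **World 4.** Few samples suffice, but learning takes too long.
- **World 5.** Robust learning is efficient in every respect.

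The main theorem of DNV places tasks in World 4, for perturbations of linear size, assuming only one-way functions. Its proof imports two results: a construction of pseudorandom functions, and a construction of asymptotically good binary codes with efficient decoding. This note removes the second. What remains is an identity for bilinear forms and a count, and the whole proof is in Section 5.

## 2 Our Results

One construction gives the theorems of DNV for both World 2 and World 4.

### 2.1 Existence (World 2)

**Theorem 2.1 (Informal; DNV).** *Some tasks over $\{0,1\}^m$ have (1) an efficient non-robust classifier and (2) an inefficient classifier that withstands $m/8$ flips, although (3) an attack on one bit reduces every efficient classifier to guessing.*

The proof, in Section 6, uses only Hoeffding's inequality.

### 2.2 Learnability (World 4)

**Theorem 2.2 (Informal; the main theorem of DNV).** *If one-way functions exist, then some tasks over $\{0,1\}^m$ have (1) an easily learned non-robust classifier and (2) an efficient classifier that withstands $m/8$ flips, although (3) an attack on one bit reduces every efficiently learned classifier to guessing.*

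The formal version is Theorem 5.3, and it matches the parameters of [DNV19, Section 7]. The dimension is linear in the security parameter, and the task is efficiently samplable given its key. The robust classifier never errs. One fixed attack works against all learners and leaves them negligible advantage. The only result we cite is that one-way functions imply pseudorandom functions, which DNV also take as given.

**Scope.** Both theorems concern polynomial time. DNV remark that their construction can also give exponential gaps, which requires stronger pseudorandom functions, and radii beyond $m/8$. Our main construction does not recover these remarks; in particular, its task can be learned robustly in time $m^{O(\log m)}$. Appendix A, which the theorems above do not use, treats full-length nonces, larger radii and tasks with learnable generators, when the attack may use the whole radius. The converse in DNV, which derives cryptography from hard tasks, is a separate result that we do not reprove.

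### 2.3 Related Work

**Hardness of robust learning.** Bubeck, Price and Razenshteyn [BPR18] proved a separation for statistical query algorithms, and introduced the extra coordinate that reveals the label. With Lee [BLPR18], they gave a cryptographic example based on trapdoor pseudorandom generators. Nakkiran [Nak19] used random functions to obtain tasks in World 2. The connection between cryptography and unlearnability goes back to [Val84, GGM86, KV94].

**DNV and GKKW.** We keep the outline of DNV: mask the label, encode the result, and prepend the label in the clear. The closest earlier simplification is due to Gourdeau, Kanade, Kwiatkowska and Worrell [GKKW19]. They start from any hard learning problem on $n$ bits and repeat each bit. Their argument is elementary, but it tolerates only about a $1/(2n)$ fraction of flips, and for more they point to BCH codes. It therefore does not give Theorem 2.2.

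**Ingredients.** Our table is the product of two punctured Hadamard codes, and the vote is Reed's majority-logic rule [Ree54] in degree two. That a nonce of superlogarithmic length makes collisions negligible is standard in cryptography. The contribution here is the observation that these two facts fit together and give the full theorem.

## 3 Our Techniques

### 3.1 The DNV Classification Task

Let $F_k$ be a pseudorandom function with an $n$-bit key. A DNV sample of class $b$ is
$$\big(b,\ \mathsf{Encode}(x,F_k(x)\oplus b)\big),$$
where the nonce $x$ is random and has about $n$ bits. Once the first coordinate is erased, only a holder of $k$ can recover $b$. To do so robustly, the classifier must decode a linear number of message bits from a $1/8$ fraction of errors in polynomial time.

For this step DNV cite [GI01]. A classical substitute would be a concatenated Reed–Solomon code [For66], which needs an algebraic decoder, an inner code, and an analysis of their combination.

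### 3.2 Unlearnability from Short Nonces

The key and the nonce have different jobs. The key must resist search. The nonce only has to differ from the polynomially many nonces seen in training. We can therefore keep an $n$-bit key and shrink the nonce to $\Theta(\log^2 n)$ bits, with no change in the assumption.

### 3.3 Robustness from Rectangles

The nonce and the masked label now fit in an $\ell\times\ell$ binary matrix $M$, with $\ell\approx\frac12\log_2 n$. There is room to list all the values $u^{\mathsf T}Mv$. For each entry of $M$, this table splits into disjoint groups of four cells that sum to that entry. Spoiling half of the groups requires changing an eighth of the cells.

## 4 Definitions

We write $B(y,d)$ for the closed Hamming ball, and $x\gets S$ for sampling from a distribution or uniformly from a set. A function is negligible, written $\mathrm{negl}(n)$, if it is eventually below $n^{-c}$ for every $c$.

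### 4.1 Robust Classification and Its Hardness

The notions here are those of DNV.

**Definition 4.1.** A classifier $\mathsf R$ is *$d$-robust* if, for each $b$, it equals $b$ on all of $B(y,d)$ with probability at least $0.99$ over $y\gets D_b$. It is *perfectly $d$-robust* if this probability is $1$.

**Definition 4.2.** Let $\mathsf P$ be an efficient perturbation algorithm, and consider the bound
$$\Pr_{b\gets\{0,1\},\ y\gets D_b}\big[\mathsf R(\mathsf P(y))=b\big]\le\tfrac12+\mathrm{negl}(n).\tag{1}$$

1. *No efficient classifier is robust to $\mathsf P$* if (1) holds for every polynomial-size $\mathsf R$, even one that is randomized and can draw samples from $D_0,D_1$.
2. *Robustness to $\mathsf P$ is hard to learn* if (1) holds whenever $\mathsf R$ is a circuit output by a probabilistic polynomial-time learner that can draw samples from $D_0,D_1$. Here the probability also covers the choice of the task and the run of the learner.

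### 4.2 Pseudorandom Functions

**Theorem 4.3 ([HILL99, GGM86]).** *If one-way functions exist, there is a polynomial-time computable family $F_k:\{0,1\}^n\to\{0,1\}$, with $k\in\{0,1\}^n$, such that every probabilistic polynomial-time $\mathsf A$ satisfies*
$$\big|\Pr_k[\mathsf A^{F_k}(1^n)=1]-\Pr_U[\mathsf A^{U}(1^n)=1]\big|\le\mathrm{negl}(n),$$
*where $U:\{0,1\}^n\to\{0,1\}$ is a uniformly random function.*

We apply $F_k$ and $U$ to strings of a fixed shorter length by padding with zeros.

## 5 Using Pseudorandom Functions and Rectangles

For $n\ge5$, set
$$\ell=\lceil\tfrac12\log_2n\rceil,\qquad q=2^\ell,\qquad m=(q-1)^2+1,\qquad s=\ell^2-1.$$
Then $m=\Theta(n)$, $m<q^2$ and $s\le n$. Moreover, $2^{-s}\le 2n^{-(\log_2n)/4}$ is negligible.

We identify a pair $(x,c)\in\{0,1\}^s\times\{0,1\}$ with the matrix $M\in\mathbb F_2^{\ell\times\ell}$ that lists its bits in order. The *table* of $M$ is the $(m-1)$-bit string
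$$T(M)=\big(u^{\mathsf T}Mv\big)_{u,v\in\mathbb F_2^\ell\setminus\{0\}}.$$

**Lemma 5.1 (Rectangles).** *From any string within distance $m/8$ of $T(M)$, one can compute $M$ in time $\mathrm{poly}(m)$.*

*Proof.* Add the row $u=0$ and the column $v=0$, which are known to be zero. This gives a $q\times q$ table with at most $m/8<q^2/8$ wrong cells.

Fix $i,j$, and let $e_i,e_j$ be the standard basis vectors. The rectangles $\{u,u+e_i\}\times\{v,v+e_j\}$ partition the table into $q^2/4$ groups of four cells. By bilinearity, a rectangle with no wrong cell has sum
$$\big(u+(u+e_i)\big)^{\mathsf T}M\big(v+(v+e_j)\big)=e_i^{\mathsf T}Me_j=M_{ij}.$$
Fewer than half of the rectangles contain a wrong cell, so $M_{ij}$ is the majority of their sums. ∎

Let $E_k(b)$ be the distribution of $(x,F_k(x)\oplus b)$ for $x\gets\{0,1\}^s$. The next lemma is the textbook security argument for this encryption of $b$.

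**Lemma 5.2 (Fresh Nonces).** *Choose $k$ and $b$ uniformly. A probabilistic polynomial-time algorithm that receives a challenge from $E_k(b)$, and draws at most $t=\mathrm{poly}(n)$ samples from $E_k(0)$ and $E_k(1)$, outputs $b$ with probability at most $\frac12+t2^{-s}+\mathrm{negl}(n)$.*

*Proof.* The experiment can be run efficiently with an oracle for $F_k$. By Theorem 4.3, replacing $F_k$ with $U$ changes the success probability negligibly.

Choose the sample nonces $x_1,\dots,x_t$ and the challenge nonce $x$ in advance. Except with probability at most $t2^{-s}$, the nonce $x$ differs from every $x_i$. Condition on such nonces, on the values $U(x_i)$, and on the algorithm's coins. The output now depends only on the bit $U(x)\oplus b$, which is independent of $b$. So it equals $b$ with probability $\frac12$. ∎

**Theorem 5.3.** *Assume that one-way functions exist. For $k\gets\{0,1\}^n$, define distributions on $\{0,1\}^m$ by*
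$$D_b=\big\{\big(b,\ T(x,F_k(x)\oplus b)\big):x\gets\{0,1\}^s\big\}.$$
*Let $\mathsf P$ set the first bit of its input to $0$. Then:*

1. *(Non-Robust Learning) A classifier with no error on $D_0,D_1$ can be learned efficiently.*
2. *(Robust Classification) Given $k$, a perfectly $(m/8)$-robust classifier is computable in polynomial time.*
3. *(Hardness of Robust Learning) Robustness to $\mathsf P$ is hard to learn.*

*Proof.* For Part (1), use the classifier that returns the first bit.

For Part (2), use the following classifier.

> $\mathsf R_k(\tilde y)$:
> 1. Apply Lemma 5.1 to the last $m-1$ bits of $\tilde y$, obtaining $(x,c)$.
> 2. Return $c\oplus F_k(x)$.

If $\tilde y$ is within distance $m/8$ of a sample from $D_b$, the first step recovers $(x,F_k(x)\oplus b)$, and the second returns $b$.

For Part (3), take any polynomial-time learner. An algorithm as in Lemma 5.2 can run it, answering a request for a sample of $D_a$ with $(a,T(M'))$ for $M'\gets E_k(a)$. It then evaluates the learned classifier on $(0,T(M))$, where $M\gets E_k(b)$ is its challenge. This is exactly the experiment of Definition 4.2. The success probability is therefore at most $\frac12+t2^{-s}+\mathrm{negl}(n)=\frac12+\mathrm{negl}(n)$. ∎

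This proves Theorem 2.2. In particular, no efficiently learned classifier has non-trivial robust accuracy at any radius $d\ge1$. If the one-way function is secure against circuits, the same proof covers non-uniform learners.

**Remark.** The obstacle to learning is computational, as World 4 requires. Suppose $F_{k'}$ differs from $F_k$ on more than $1\%$ of the nonces. Then $k'$ is consistent with $200n$ samples with probability at most $e^{-2n}$. By a union bound over the $2^n$ keys, with overwhelming probability every consistent key gives an $(m/8)$-robust classifier.

## 6 Using Random Functions and Rectangles

We keep $m$, $s$, $T$ and $\mathsf P$, and replace $F_k$ by a random function. We use Hoeffding's inequality [Hoe63]: the average of $N$ independent $[0,1]$-valued variables exceeds its mean by $\delta$ with probability at most $e^{-2\delta^2N}$.

**Theorem 6.1.** *There are functions $g=g_n:\{0,1\}^s\to\{0,1\}$ for which the task*
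$$D_b=\big\{\big(b,\ T(x,g(x)\oplus b)\big):x\gets\{0,1\}^s\big\}$$
*satisfies the following.*

1. *(Non-Robust Classification) An efficient classifier makes no error on $D_0,D_1$.*
2. *(Robust Classification) A perfectly $(m/8)$-robust classifier exists.*
3. *(Hardness of Robust Classification) No efficient classifier is robust to $\mathsf P$.*

*Proof.* Parts (1) and (2) hold for every $g$, by the proof of Theorem 5.3.

For Part (3), put $N=2^s$ and choose $g$ uniformly. Fix a deterministic circuit $\mathsf R$. Its success probability in (1) is the average over $x$ of
$$Z_x=\Pr_b\big[\mathsf R(0,T(x,g(x)\oplus b))=b\big].$$
The $Z_x$ are independent. Each has mean $\frac12$, because for random $g$ the bit $g(x)\oplus b$ is independent of $b$. So their average exceeds $\frac12+N^{-1/4}$ with probability at most $e^{-2\sqrt N}$.

Fewer than $2^{\sqrt N+1}$ circuits have descriptions of at most $\sqrt N$ bits, and $2^{\sqrt N+1}e^{-2\sqrt N}<1$. Hence, for some $g$, all these circuits succeed with probability at most $\frac12+N^{-1/4}$. Since $N$ is superpolynomial in $n$, this gives (1) for all deterministic circuits of polynomial size.

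Finally, a circuit that uses coins and samples does at least as well when the best outcomes of both are hardwired into it, and its size remains polynomial. ∎

## A Attacks That Use the Whole Radius

In Theorem 5.3 the classifier withstands $m/8$ flips while the attack uses one. If the attack may use as many flips as the classifier withstands, the ciphertext needs no encoding at all. We arrange that hiding the label exhausts the adversary's budget. Write $|\alpha|$ for Hamming weight.

**Lemma A.1 (Ties).** *Let $h\in\{0,1\}^w$ have weight $d\ge1$. Put $Y_0(h,c)=(h,0^w,c)$ and $Y_1(h,c)=(0^w,h,c)$. If $(\alpha,\beta,\gamma)\in B(Y_b(h,c),d)$, then $(-1)^b(|\alpha|-|\beta|)\ge0$, with equality only if $\gamma=c$.*

*Proof.* The quantity starts at $d$. A flip in the first two blocks lowers it by at most one, and other flips do not change it. So it stays non-negative, and it reaches zero only if all $d$ flips lie in those blocks. ∎

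Suppose $c$ encrypts $b$. A $d$-robust classifier then reports which of the first two blocks is heavier, and decrypts $\gamma$ in case of a tie. The attack $\mathsf P_d$ that clears both blocks costs $d$ flips and leaves only $c$.

**Theorem A.2.** *Assume that one-way functions exist. Let $d\ge1$ and $m\ge2d+n+1$ be polynomially bounded and efficiently computable. There are tasks over $\{0,1\}^m$ that are easy to learn non-robustly and have an efficient perfectly $d$-robust classifier, but for which robustness to $\mathsf P_d$ is hard to learn.*

*Proof.* Let $D_b$ be $Y_b(1^d,E_k(b))$, padded with zeros, where $E_k$ now uses $n$-bit nonces. The first bit determines the class, and Lemma A.1 gives the robust classifier. The proof of Lemma 5.2 is unchanged with $s=n$, and hardness follows as in Theorem 5.3. ∎

With $m=\Theta(n)$, the ratio $d/m$ can be $1/8$, or arbitrarily close to $1/2$.

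**Learnable generators.** The same device applies to public-key encryption of a bit. By this we mean a scheme with negligible decryption error in which no efficient algorithm guesses a uniform $b$ from $(pk,\mathsf{Enc}_{pk}(b))$ with non-negligible advantage. Such schemes follow from Learning Parity with Noise at rate $\Theta(1/\sqrt n)$ [Ale03] and from Learning with Errors [Reg09]. These are the assumptions under which DNV obtain learnable generators at radius $O(\sqrt m)$.

**Theorem A.3.** *Assume that public-key encryption exists. There are tasks over $\{0,1\}^m$ that are easy to learn non-robustly and, with overwhelming probability, have an efficient $(m/8)$-robust classifier, but for which robustness to $\mathsf P_{m/8}$ is hard to learn. From one sample, one can efficiently build exact samplers and probability evaluators for $D_0$ and $D_1$.*

*Proof.* Suppose encryption uses $\rho$ random bits. Let $d$ be a polynomial bound on $\rho$ and on the combined length of a public key and a ciphertext, and put $m=8d$. For a random key pair, let $D_b$ be
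$$Y_b\big((r,\bar r,1^{d-\rho}),\ (pk,\mathsf{Enc}_{pk}(b;r))\big),\qquad r\gets\{0,1\}^\rho,$$
padded with zeros, where $\bar r$ is the complement of $r$. The first argument has weight $d$, and the length before padding is at most $5d$.

Comparing the first two blocks classifies clean samples. By Markov's inequality, all but a negligible fraction of key pairs have decryption error at most $0.01$ for both bits, and for these Lemma A.1 gives the robust classifier.

One sample reveals $pk$, which suffices to sample both distributions. To evaluate $D_b$ at $y$, read $r$ from the block for class $b$ and recompute the sample. Return $2^{-\rho}$ if it equals $y$, and $0$ otherwise.

Finally, the training data and the perturbed challenge can be generated from $(pk,\mathsf{Enc}_{pk}(b))$. So (1) follows from the security of the scheme. ∎

Unlike Theorem 5.3, the two theorems of this appendix give no hardness at radius $d-1$, where comparing the blocks always succeeds. Perturbation sets that barely meet also appear in the sample complexity lower bounds of [MHS19], and [APU23] studies a model that allows slack in the radius.
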